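\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Fcvx}{\mathcal{F}^{\mathrm{cvx}}}

\title{Sharp Depth Bounds for Activation Transfer\\ in Input Convex Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input convex neural network (ICNN) may use any convex nondecreasing activation, but its sign constraints limit how well one activation can imitate another. Park and Kim showed that ReLU-transferable activations approximate a maximum of $m$ affine functions to arbitrary accuracy at depth $m-1$. We determine what replaces this principle for a general activation. The answer depends on one number, the smallest slope $\lambda\in[0,1]$ of a leaky ReLU that is a limit of rescalings of the activation. When the $m\ge3$ pieces are pairwise adjacent, which is possible for every $m$ in dimension three, the best error $E_L$ at depth $L$ and unlimited width satisfies
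\[
\lim_{L\to\infty}E_L^{1/L}=\lambda^{1/(m-2)}
\]
in both $L^\infty$ and $W^{1,1}$. For leaky ReLU, the least depth for accuracy $\varepsilon$ is $(m-2)\log(1/\varepsilon)/\log(1/\lambda)+O(1)$, and width one attains it. In dimension at least two, transfer at bounded depth is possible exactly when $\lambda=0$, so the hypothesis of Park and Kim is necessary among Lipschitz $C^1$ activations. Their approximation rates nevertheless survive the failure of transfer. We show that the rates for convex, semiconvex, convex transformable, and quasiconvex targets hold without logarithmic loss whenever $\lambda<1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Input convex neural networks \cite{amos} obtain convexity from two restrictions: weights between hidden layers are nonnegative, and the activation is convex and nondecreasing. Their approximation theory is usually developed for ReLU, while applications also use Softplus \cite{huang} and leaky ReLU \cite{makkuva}. Without sign constraints this difference matters little. For example, the leaky ReLU $r_\lambda(t)=\max\{t,\lambda t\}$, $0<\lambda<1$, satisfies
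\[
\relu(t)=\frac{r_\lambda(t)+\lambda r_\lambda(-t)}{1-\lambda^2}.
\]
An ICNN cannot use this identity after its first layer, because it cannot negate a hidden unit.

Park and Kim \cite{pk} recently isolated a class of \emph{ReLU-transferable} activations, which contains Softplus and ELU. For these activations, a maximum of $m$ affine functions is a limit of ICNNs of width one and depth $m-1$. From this transfer principle they deduce that their ReLU rates for four classes of targets remain valid. Two questions follow. Is transferability necessary, and what is the cost in depth when it fails? Do the approximation rates fail along with it?

We answer the first question for every activation $\sigma$, and we show that the rates hold well beyond the transferable class. Both results are stated in terms of the \emph{leak}
\[
\lambda(\sigma)=\min\bigl\{\kappa\in[0,1]: r_\kappa \text{ is a limit of functions }\alpha\sigma(\beta t+b)+c,\ \alpha,\beta>0\bigr\}.
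\]
For a Lipschitz activation this is simply $\sigma'(-\infty)/\sigma'(+\infty)$. Table~\ref{tab:regimes} lists the three resulting regimes.

\begin{table}[t]
\centering
\small
\caption{Depth needed, at unlimited width, to approximate a max-affine function with $m\ge3$ pairwise adjacent pieces to uniform accuracy $\varepsilon\to0$. The last column refers to the four approximation rates of \cite{pk}.}
\label{tab:regimes}
\begin{tabular}{llll}
\toprule
Leak & Examples & Depth & Rates\\
\midrule
$\lambda=0$ & ReLU, Softplus, ELU & at most $m-1$ & hold\\[3pt]
$0<\lambda<1$ & leaky ReLU & $(m-2+o(1))\dfrac{\log(1/\varepsilon)}{\log(1/\lambda)}$ & hold\\[8pt]
$\lambda=1$ & $e^t$, $\relu^2$ & $\omega(\log(1/\varepsilon))$ or infinite & not addressed\\
\bottomrule
\end{tabular}
\end{table}

The upper bound in the middle row comes from the obvious construction. The $k$-fold iterate of $r_\lambda$ is $r_{\lambda^k}$, so one may replace each ReLU after the first by $k$ leaky layers. Our main result is that this construction cannot be improved, even in its leading constant. Additional width does not help, and the logarithmic cost cannot be shared among the pieces.

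The lower bound tracks how far a network is from being affine on each piece of the target. We show that, near the target, one layer can reduce this defect on only one piece, and essentially only by the factor $\lambda$. In the corresponding weighted inequality the other pieces incur no loss at all, which is what makes the exponent exact.

Our contributions are the following.
\begin{itemize}
\item We prove a lower bound on the error of ICNNs of any width, in terms of the leak of the activation and the adjacency graph of the max-affine target.
\item For targets with pairwise adjacent pieces, we identify the exact exponential rate for every activation. For Lipschitz activations with $0<\lambda<1$, we determine the optimal depth up to an additive constant.
\item We prove a converse to the transfer principle: $\max\{0,x_1,x_2\}$ is a limit of networks of bounded depth only if $\lambda(\sigma)=0$.
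\item We extend all four rates of \cite{pk} to every activation with $\lambda(\sigma)<1$. The three Sobolev rates also hold at the endpoint $p=\infty$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:arch} define the activations, targets, and networks, and Section~\ref{sec:main} states the theorems. Max-affine targets are treated in Section~\ref{sec:maxaffine} and the four function classes in Section~\ref{sec:classes}. Section~\ref{sec:conclusion} records what is left open.

\section{Related Work}
\label{sec:related}

\subsection{Input Convex Neural Networks and Change of Activation}

ICNNs were introduced in \cite{amos}, and their realization of max-affine functions with ReLU goes back to \cite{chen}. Huang et al.\ \cite{huang} proved universality for activations of Softplus type. The transfer principle of Park and Kim \cite[Theorems 10.1 and 10.2]{pk} enlarges this class and preserves Sobolev rates. These results give sufficient conditions, and leaky ReLU satisfies none of them. For unconstrained networks, Zhang, Lu, and Zhao \cite{zlz} showed that most common activations, leaky ReLU included, imitate ReLU with constant-factor overhead in width and depth. Our results show that the analogous statement for ICNNs is false.

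\subsection{Depth Lower Bounds and Indecomposable Polytopes}

The closest lower bounds are due to Bakaev, Brunck, Hertrich, Reichman, and Yehudayoff \cite{bbhry}. They proved that a ReLU-ICNN needs depth $m-1$ to compute $\max\{x_1,\dots,x_m\}$ exactly. They also obtained a square-root depth bound in fixed dimension by deleting vertices from chains of triangles in the Newton polytope. Valerdi \cite{valerdi} used cyclic polytopes for depth lower bounds, and Gagneux et al.\ \cite{gagneux} studied convex ReLU networks that ICNNs of the same architecture cannot implement. Bakaev, Brunck, and Yehudayoff \cite{bby} proved that simplices cannot be approximated below their exact depth in a model with maximum gates.

We borrow three ideas from this literature: the rigidity of chains of triangles, due to Shephard \cite{shephard}; the backward vertex-deletion argument of \cite{bbhry}; and the use of the moment curve, as in \cite{valerdi}. The bounds cited above concern ReLU or maximum gates, with which a max-affine target is computed exactly at some finite depth. The new ingredient here is Proposition~\ref{prop:layer}, a sharp estimate for one layer with an arbitrary activation of positive leak. We know of no earlier ICNN depth bound for a fixed max-affine target that grows with the accuracy.

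\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

We fix a compact convex set $K\subset\R^d$ with $0\in\inte K$, and an open $\delta$-neighborhood $K_\delta$. As in \cite{pk}, $\Fcvx(M)$ consists of the convex functions $g$ on $K_\delta$ with $M$-Lipschitz gradient, $g(0)=0$, and $\nabla g(0)=0$. The one-sided derivatives of a convex function $\phi$ are denoted by $\phi'_-$ and $\phi'_+$.

\subsection{Activations and their leak}

An \emph{activation} is a nonconstant, convex, nondecreasing function $\sigma:\R\to\R$. A \emph{rescaling} of $\sigma$ is a function $t\mapsto\alpha\sigma(\beta t+b)+c$ with $\alpha,\beta>0$. For $\kappa\in[0,1]$ put $r_\kappa(t)=\max\{t,\kappa t\}$.

\begin{definition}[Leak]
The leak $\lambda(\sigma)$ is the least $\kappa\in[0,1]$ such that $r_\kappa$ is a locally uniform limit of rescalings of $\sigma$.
\end{definition}

The set of such $\kappa$ is closed. It is nonempty, as one sees by zooming in at a point where $\sigma'_+>0$.

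In \cite{pk}, $\sigma$ is called \emph{ReLU-transferable} if it is $C^1$ and has rescalings with $b=0$ that converge locally uniformly to $\relu$, whose derivatives are uniformly bounded on $\R$ and converge almost everywhere to $\mathbf 1_{\{t>0\}}$.

\begin{lemma}[Properties of the leak]\label{lem:leak}
Let $\lambda=\lambda(\sigma)$.
\begin{enumerate}[label=(\roman*)]
\item If rescalings of $\sigma$ converge locally uniformly to $\phi$ on an open interval, then $\phi'_-\ge\lambda\phi'_+$ on that interval.
\item If $\sigma$ is Lipschitz, then $\lambda=\inf\sigma'_+/\sup\sigma'_+$.
\item $\sigma$ is ReLU-transferable if and only if it is Lipschitz, $C^1$, and $\lambda=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $\phi'_+(t_0)>0$. As $\beta\downarrow0$, the functions $(\phi(t_0+\beta t)-\phi(t_0))/(\beta\phi'_+(t_0))$ converge locally uniformly to $r_\kappa$ with $\kappa=\phi'_-(t_0)/\phi'_+(t_0)$. By a diagonal argument, $r_\kappa$ is a limit of rescalings of $\sigma$. Hence $\kappa\ge\lambda$.

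(ii) Let $s=\sup\sigma'_+$ and $\kappa=\inf\sigma'_+/s$. Then $\sigma(\beta t)/(\beta s)\to r_\kappa(t)$ as $\beta\to\infty$, so $\lambda\le\kappa$. Every secant slope of a rescaling is at least $\kappa$ times every other. This property passes to limits, so $\lambda\ge\kappa$.

(iii) Necessity is immediate from the definition. The rescalings in (ii) give sufficiency.
\end{proof}

\begin{remark}
Both $r_\kappa$ and the smooth activation $\kappa t+(1-\kappa)\log(1+e^t)$ have leak $\kappa$. By (i), every activation that is not $C^1$ has leak less than one. The activations $e^t$ and $\relu^2$ have leak one. Indeed, their rescalings $\phi$ have convex derivatives, so $\phi(2)-3\phi(1)+3\phi(0)-\phi(-1)\ge0$, whereas this expression equals $\kappa-1$ for $r_\kappa$.
\end{remark}

\subsection{Max-affine function classes}

Let $h=\max_{1\le i\le m}\ell_i$, where the $\ell_i$ are distinct affine functions with gradients $a_i$. Two indices $i\ne j$ are \emph{adjacent} if the wall
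\[
H_{ij}=\{x\in\inte K:\ \ell_i(x)=\ell_j(x)>\ell_k(x)\ \text{for all }k\ne i,j\}
\]
is nonempty. In that case $a_i\ne a_j$, and $H_{ij}$ is relatively open in a hyperplane. A \emph{triangle} is a set of three pairwise adjacent indices.

The gradients of a triangle are not collinear. Indeed, if $a_j=\alpha a_i+(1-\alpha)a_k$ with $0<\alpha<1$, the constant $\ell_j-\alpha\ell_i-(1-\alpha)\ell_k$ would be positive on $H_{ij}$ and negative on $H_{ik}$.

\begin{definition}[Webs and rank]
A \emph{web} is a nonempty family $\T$ of triangles that is connected under the relation of sharing two indices. Write $S(\T)$ for the set of its indices. Its rank is defined recursively, with $\max\emptyset=0$, by
\[
\gamma(\T)=1+\min_{i\in S(\T)}\max\{\gamma(\T'):\ \T'\subset\T\text{ is a web},\ i\notin S(\T')\}.
\]
We set $\gamma(h)=\max_\T\gamma(\T)$. We call $h$ \emph{neighborly} if $m\ge3$ and all pairs of indices are adjacent.
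\end{definition}

The rank is a version of the deletion game in \cite{bbhry}. It is positive as soon as there is an interior point of $K$ at which exactly three pieces are maximal and their gradients are not collinear.

\begin{lemma}[Examples]\label{lem:examples}
A neighborly function has rank $m-2$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\max\{0,x_1,\dots,x_{m-1}\}$ is neighborly for $3\le m\le d+1$.
\item If $d\ge3$, neighborly functions exist for every $m\ge3$.
\item If $d=2$ and $n\ge1$, some maximum of $(n+1)^2$ tangent planes of $\|x\|^2/2$ has rank at least $n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $\gamma(\T)\le|S(\T)|-2$, with equality when $\T$ consists of all triples in $S(\T)$. This proves the first assertion, and (i) is immediate.

For (ii), let $\ell_k(x)=-k^4-R(x_3k^3+x_2k^2+x_1k)$ for $1\le k\le m$. Given $i\ne j$, matching coefficients gives a point $x$ and a constant $c$ with
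\[
\ell_k(x)=c-(k-i)^2(k-j)^2\qquad\text{for all }k.
\]
For large $R$ these finitely many points can be taken in $\inte K$.

For (iii), take a rhombus in $\inte K$ made of $n\times n$ small rhombi of an equilateral triangular lattice, and use the tangent planes at its lattice points. The largest plane at $x$ belongs to the nearest lattice point, so lattice neighbors are adjacent. The triangles in a nonempty set of rows together with a nonempty set of columns form a web. Each lattice point meets at most two rows and two columns. By induction on $j$, such a web with at least $2j-1$ rows and at least $2j-1$ columns has rank at least $j$.
\end{proof}

\section{Input convex architectures with a general activation}
\label{sec:arch}

\begin{definition}[$\sigma$-ICNN]
A $\sigma$-ICNN of depth $L$ is a function $F(x)=c^\top z_L+a^\top x+\beta$, where
\[
z_0=0,\qquad z_{k+1}=\sigma(W_kz_k+U_kx+b_k)\quad(0\le k<L),
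\]
and $c$ and the $W_k$ have nonnegative entries. For a norm $X$, let $E_L^X(\sigma,h)$ be the infimum of $\|F-h\|_X$ over $\sigma$-ICNNs of depth at most $L$. Neither the widths nor the magnitudes of the weights are restricted.
\end{definition}

The lower bound holds for a larger class.

\begin{definition}[Extended networks]
Let $\A_0$ consist of the finite sums of functions $\psi(a^\top x)$ with $\psi:\R\to\R$ convex. For $L\ge1$, let $\A_L$ consist of the finite sums
\[
F_0+\sum_jc_j\,\sigma\circ g_j,\qquad F_0\in\A_0,\quad c_j\ge0,\quad g_j\in\A_{L-1}.
\]
\end{definition}

These classes increase with $L$ and consist of convex functions. The class $\A_L$ contains every $\sigma$-ICNN of depth $L$. It also permits nonnegative connections that skip layers, convex quadratic input terms, and an arbitrary convex activation in the first layer.

The next lemma is the limiting argument of \cite{huang,pk}, with $r_\lambda$ in place of ReLU.

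\begin{lemma}[Passage to the limit]\label{lem:closure}
Let $\lambda=\lambda(\sigma)$. Every $r_\lambda$-ICNN is a limit of $\sigma$-ICNNs with the same widths and depth, both locally uniformly and in $W^{1,p}(K)$ for all $p<\infty$.
\end{lemma}

\begin{proof}
Replace $r_\lambda$ by rescalings of $\sigma$ that converge to it. The rescaling parameters can be absorbed into the weights and biases without changing signs. Locally uniform convergence follows by induction over the layers. Since the functions are convex, their gradients are uniformly bounded on $K$ and converge almost everywhere \cite[Theorem 24.5]{rock}. Dominated convergence finishes the proof.
\end{proof}

A \emph{monotone $\sigma$-network} has the form $\beta+\sum_jc_j[\phi(t-t_{j-1})-\phi(t-t_j)]$, where $\phi$ is a rescaling of $\sigma$, $c_j\ge0$, and $t_0<t_1<\cdots$. It is nondecreasing because $\phi$ is convex. Following \cite{pk}, a $\sigma$-IsCNN is a $\sigma$-ICNN minus $\frac\rho2\|x\|^2$, a $\sigma$-IctNN is a monotone $\sigma$-network composed with a $\sigma$-ICNN, and a $\sigma$-IqCNN is a finite maximum of $\sigma$-IctNNs.

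\section{Summary of main results}
\label{sec:main}

From now on $\sigma$ is an activation and $\lambda=\lambda(\sigma)$.

\subsection{The cost of activation transfer}

\begin{theorem}[Depth lower bound]\label{thm:lower}
Let $h$ be max-affine with $\gamma(h)\ge1$. Assume that
\begin{equation}\label{eq:mu}
0<\mu<\lambda,\qquad\text{or}\qquad \sigma\text{ is Lipschitz and }\mu=\lambda>0 .
\end{equation}
Then there is $c=c(\sigma,\mu,h,K)>0$ such that, for all $L\ge0$ and $F\in\A_L$,
\[
\min\bigl\{\|F-h\|_{L^\infty(K)},\ \|F-h\|_{W^{1,1}(K)}\bigr\}\ge c\,\mu^{L/\gamma(h)}.
\]
\end{theorem}

\begin{theorem}[Exact rate]\label{thm:exact}
Let $h$ be neighborly with $m$ pieces, and let $X$ be $L^\infty(K)$ or $W^{1,1}(K)$. For every activation,
\[
\lim_{L\to\infty}E_L^X(\sigma,h)^{1/L}=\lambda^{1/(m-2)}.
\]
If $\sigma$ is Lipschitz and $0<\lambda<1$, there are $c,C>0$, independent of $L$, with
\[
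c\,\lambda^{L/(m-2)}\le E_L^X(\sigma,h)\le C\,\lambda^{L/(m-2)}.
\]
In this case both the least depth and the least number of neurons needed for accuracy $\varepsilon$ are
\[
(m-2)\frac{\log(1/\varepsilon)}{\log(1/\lambda)}+O(1)\qquad(\varepsilon\to0),
\]
where the implied constant depends on $\sigma$, $h$, and $K$.
\end{theorem}

\begin{theorem}[Converse to the transfer principle]\label{thm:converse}
Let $d\ge2$ and $1\le p<\infty$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\lambda=0$.
\item Every ReLU-ICNN is a $W^{1,p}(K)$ limit of $\sigma$-ICNNs with the same widths and depth.
\item $\max\{0,x_1,x_2\}$ is a $W^{1,p}(K)$ limit of $\sigma$-ICNNs of bounded depth.
\end{enumerate}
For a Lipschitz $C^1$ activation, they hold exactly when $\sigma$ is ReLU-transferable.
\end{theorem}

\subsection{Approximation guarantees without transferability}

\begin{theorem}[Rates for activations with $\lambda<1$]\label{thm:rates}
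Let $\lambda<1$, and let $k$ be the least positive integer with $\lambda^k\le1/8$. Let $g\in\Fcvx(M)$ and $0<\varepsilon\le\min\{1,M\}$.
\begin{enumerate}[label=(\roman*)]
\item Some $\sigma$-ICNN $F$ of width one, with at most $C(d,K,\delta)\,k\,(M/\varepsilon)^d$ parameters, satisfies $\|F-g\|_{W^{1,\infty}(K)}\le\varepsilon$.
\item The same holds for $g-\frac\rho2\|x\|^2$ and $\sigma$-IsCNNs.
\item If $0\le\varphi'\le1$ and $\operatorname{Lip}(\varphi')\le1$, some $\sigma$-IctNN with $O(\varepsilon^{-d})$ parameters approximates $\varphi\circ g$ within $\varepsilon$ in $W^{1,\infty}(K)$.
\item Every Lipschitz quasiconvex function on $K$ is approximated uniformly within $\varepsilon$ by a $\sigma$-IqCNN with $O(\varepsilon^{-(d+1)})$ parameters.
\end{enumerate}
\end{theorem}

\section{ICNN approximation of max-affine functions}
\label{sec:maxaffine}

This section proves Theorems~\ref{thm:lower}--\ref{thm:converse}. The upper bound iterates the leaky ReLU, which is a folklore device. The lower bound follows a linear inequality backward through the network.

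\subsection{Preliminary bounds}

For affine $\ell$, the operation $T_\ell F=\ell+r_\lambda(F-\ell)$ appends one neuron to an $r_\lambda$-ICNN of width one. A \emph{$k$-sweep} over a finite family $\mathcal L$ of affine functions applies $T_\ell^k$ for each $\ell\in\mathcal L$ in turn.

\begin{lemma}[Sweep estimate]\label{lem:sweep}
Let $F'$ be obtained from $F$ by a $k$-sweep over $\mathcal L$. At every point where $F\le g$ and $\max\mathcal L\le g$,
\[
F\le F'\le g,\qquad g-F'\le(g-\max\mathcal L)+\lambda^k(g-F).
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:T}
T_\ell^kF=(1-\lambda^k)\max\{F,\ell\}+\lambda^kF .
\end{equation}
Thus no step decreases the current value or takes it above $g$. Also $g-T_\ell^kF\le(g-\ell)+\lambda^k(g-F)$. Apply this at the step whose $\ell$ is maximal at the given point.
\end{proof}

\begin{lemma}[Jensen gaps]\label{lem:jensen}
Let $g$ be a finite convex function on a Euclidean space. Let $y_1,\dots,y_n$ have mean $\bar y$, and let $A$ be an affine function supporting $g$ at $\bar y$. Then
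\[
0\le g-A\le n\Bigl(\frac1n\sum_jg(y_j)-g(\bar y)\Bigr)\qquad\text{on }\conv\{y_1,\dots,y_n\}.
\]
\end{lemma}

\begin{proof}
The right side is the sum of the nonnegative numbers $(g-A)(y_j)$. The convex function $g-A$ attains its maximum over the hull at one of the $y_j$.
\end{proof}

\subsection{Upper bound}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\lambda<1$, and let $h$ be any max-affine function with $m\ge3$ pieces. For $k\ge1$, $L=1+(m-2)k$, and $1\le p<\infty$,
\[
E_L^{L^\infty(K)}(\sigma,h)\le C\lambda^k,\qquad E_L^{W^{1,p}(K)}(\sigma,h)\le C\lambda^{k/p},
\]
where $C=C(h,K,p)$. The same bounds hold when the infimum is restricted to width one.
\end{proposition}

\begin{proof}
The function
\[
F=\max\{\ell_1,\ell_2\}=\ell_2+\frac{r_\lambda(\ell_1-\ell_2)-\lambda(\ell_1-\ell_2)}{1-\lambda}
\]
uses one neuron. Let $F'$ be its $k$-sweep over $\ell_3,\dots,\ell_m$. At each point either $h=F$ or $h=\max_{i\ge3}\ell_i$. In both cases Lemma~\ref{lem:sweep} gives
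\[
0\le h-F'\le\lambda^k(h-F)\le C\lambda^k\qquad\text{on }K.
\]
Any segment in $K$ splits into at most $m$ intervals on which $h-F'$ is concave. The variation of $h-F'$ along the segment is therefore at most $2mC\lambda^k$. By Fubini's theorem, $\|\nabla(h-F')\|_{L^1(K)}\le C'\lambda^k$. By \eqref{eq:T}, $F'$ has Lipschitz constant at most $\max_i\|a_i\|$, so the $L^p$ norm of the gradient error is $O(\lambda^{k/p})$. Now apply Lemma~\ref{lem:closure}.
\end{proof}

\subsection{Test functionals}

For each adjacent pair, fix a set $V_{ij}=V_{ji}\subset H_{ij}$ of $d$ affinely independent points. For each index $i$ that belongs to a triangle, let $V_i=\bigcup_jV_{ij}$, and let $p_i$ be the barycenter of $V_i$. If $\{i,j,k\}$ is a triangle, then $V_{ij}\cup V_{ik}$ affinely spans $\R^d$. Hence $p_i\in\inte\conv V_i$. Note also that $h=\ell_i$ on $\conv V_i$. Define
\[
\langle g\rangle_i=\frac1{|V_i|}\sum_{v\in V_i}g(v),\qquad
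\Phi_i(g)=\langle g\rangle_i-g(p_i),\qquad I_i(g)=\conv g(V_i).
\]
The linear functional $\Phi_i$ is nonnegative on convex functions. It vanishes on $h$ and on affine functions.

For each web $\T$ put $V_\T=\bigcup_{i\in S(\T)}V_i$, and choose a triangle $\{i,j,k\}\in\T$. No affine function agrees with $h$ on $V_{ij}\cup V_{ik}\cup V_{jk}$, since it would equal both $\ell_i$ and $\ell_j$. We may therefore fix a linear combination $N_\T$ of point evaluations on this set such that
\[
N_\T(h)=1,\qquad N_\T(A)=0\quad\text{for all affine }A.
\]

\begin{lemma}[Rigidity]\label{lem:rigid}
If $u:V_\T\to\R$ is affine on each $V_i$, $i\in S(\T)$, then $u=\nu h+A$ on $V_\T$ for some $\nu\in\R$ and affine $A$. Moreover, there is $C_1$ such that, for all webs $\T'\subset\T$ and all convex $g$,
\[
|N_\T(g)-N_{\T'}(g)|\le C_1\sum_{i\in S(\T)}\Phi_i(g).
\]
\end{lemma}

\begin{proof}
Write $u=A_i$ on $V_i$. For adjacent $i,j\in S(\T)$, the difference $A_i-A_j$ vanishes on $V_{ij}$, so it equals $\nu_{ij}(\ell_i-\ell_j)$ for some $\nu_{ij}$. Sum these relations around a triangle. Since its gradients are not collinear, its three coefficients are equal. By connectedness, all triangles of $\T$ have the same coefficient $\nu$, and $A_i-\nu\ell_i$ is independent of $i$.

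On the finite-dimensional space of functions on $V_\T$, consider the seminorm given by the sum over $i\in S(\T)$ of the uniform distances on $V_i$ to the affine functions. By the first part, $N_\T-N_{\T'}$ vanishes on its kernel, and so is bounded by a multiple of it. For convex $g$, Lemma~\ref{lem:jensen} bounds the seminorm by $\sum_i|V_i|\Phi_i(g)$. There are finitely many webs, so one constant suffices.
\end{proof}

For convex $\phi:\R\to\R$, put
\[
J_i(\phi,g)=\langle\phi\circ g\rangle_i-\phi(\langle g\rangle_i)\ge0 .
\]
The defect of a composition then splits into a new part and an inherited part:
\begin{equation}\label{eq:split}
\Phi_i(\phi\circ g)=J_i(\phi,g)+\phi(\langle g\rangle_i)-\phi\bigl(\langle g\rangle_i-\Phi_i(g)\bigr).
\end{equation}
In the arguments with sequences below, $C$ may depend on the sequence, but never on $n$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\T$ be a web. Suppose that $g_n\to u=\nu h+A$ on $V_\T$, where $A$ is affine and $u$ is nonconstant on $V_\T$. Call $i\in S(\T)$ \emph{flat} if $u$ is constant on $V_i$. Then at most one index is flat.

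Let $\phi_n$ be convex functions, and put $J^{(n)}=\sum_{i\in S(\T)}J_i(\phi_n,g_n)$. For large $n$ there are $s_n,c_n\in\R$ such that
\begin{align}
|\phi_n(t)-s_nt-c_n|&\le CJ^{(n)}\quad\text{for all nonflat $i$ and }t\in I_i(g_n),\label{eq:glue1}\\
|N_\T(\phi_n\circ g_n)-s_nN_\T(g_n)|&\le CJ^{(n)}.\label{eq:glue2}
\end{align}
\end{lemma}

\begin{proof}
On $V_i$, the function $u$ is affine with gradient $b_i=\nu a_i+\nabla A$, and $i$ is flat exactly when $b_i=0$. The gradients $a_i$, $i\in S(\T)$, are distinct, because each $\ell_i$ is maximal somewhere. Two flat indices would therefore force $\nu=0$ and $\nabla A=0$, which is excluded.

Say that adjacent indices $i,j\in S(\T)$ are \emph{linked} if $u$ is nonconstant on $V_{ij}$. Linked indices are nonflat. If $i,j$ are adjacent and not linked, then $b_i$ is a multiple of $a_i-a_j$. By noncollinearity, each nonflat index of a triangle is linked to another index of that triangle. Thus the two or three nonflat indices of a triangle are connected by links. Two triangles that share two indices share a nonflat one. Consequently all nonflat indices of $S(\T)$ are connected by links.

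By Lemma~\ref{lem:jensen}, $\phi_n$ is within $CJ^{(n)}$ of an affine function $B_{i,n}$ on $I_i(g_n)$. If $i,j$ are linked, then $I_i(g_n)\cap I_j(g_n)$ contains $\conv g_n(V_{ij})$, whose length is bounded below for large $n$. Hence $|B_{i,n}-B_{j,n}|\le CJ^{(n)}$ on a fixed bounded interval containing all the values $g_n(V_\T)$. Following links proves \eqref{eq:glue1}, with $s_nt+c_n=B_{i,n}(t)$ for any one nonflat $i$.

Each point used by $N_\T$ lies in $V_i\cap V_j$ for two indices of $S(\T)$, at least one of which is nonflat. Since $N_\T$ annihilates constants, \eqref{eq:glue2} follows.
\end{proof}

\begin{lemma}[Sums of ridge functions]\label{lem:ridge}
There is $C_0$ such that $N_\T(F)\le C_0\sum_{i\in S(\T)}\Phi_i(F)$ for all webs $\T$ and all $F\in\A_0$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat $F=\phi(e^\top x)$ with $\|e\|=1$. Suppose the claim fails. Then for one web there are such functions $F_n=\phi_n(e_n^\top x)$ with $N_\T(F_n)>n\sum_i\Phi_i(F_n)$, and we may assume that $e_n$ converges. Apply Lemma~\ref{lem:glue} to $g_n(x)=e_n^\top x$. Here $N_\T(g_n)=0$ and $J^{(n)}=\sum_i\Phi_i(F_n)$, so \eqref{eq:glue2} gives a contradiction for large $n$.
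\end{proof}

\subsection{Lower bound}

\begin{definition}[Certificate]
A \emph{certificate} for a convex function $F$ is a web $\T$ with positive weights $(w_i)_{i\in S(\T)}$ such that
\[
\sum_{i\in S(\T)}w_i\Phi_i(F)<N_\T(F).
\]
To \emph{charge} an index is to multiply its weight by $\mu$.
\end{definition}

A good approximation of $h$ has a certificate with large weights. The next result shows that removing an activation costs a single charge.

\begin{proposition}[One layer]\label{prop:layer}
Assume \eqref{eq:mu}. There is $W$ with the following property. If $g:\R^d\to\R$ is convex and $\sigma\circ g$ has a certificate whose weights are all at least $W$, then charging one suitable index gives a certificate for $g$.
\end{proposition}

\begin{proof}
Suppose not. Then there are a fixed web $\T$, convex functions $g_n$, and weights $w_{i,n}\ge n$ that certify $\sigma\circ g_n$, while no single charge yields a certificate for $g_n$. All indices below range over $S(\T)$, and we pass to subsequences without relabeling.

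Let $P=\conv V_\T$. Since $N_\T(\sigma\circ g_n)>0$, the function $\sigma\circ g_n$ is nonconstant on $P$. Certificates are unaffected when a function is multiplied by a positive number or shifted by a constant. We may thus normalize $g_n$, and replace $\sigma$ by a rescaling $\phi_n$, so that
\[
g_n(P)=[0,1],\qquad\phi_n(0)=0,\qquad\phi_n(1)=1 .
\]
The function $z_n=\phi_n\circ g_n$ takes values in $[0,1]$ on $P$. Hence
\begin{equation}\label{eq:cert}
\sum_iw_{i,n}\Phi_i(z_n)<N_\T(z_n)\le C,\qquad\text{and so}\qquad\Phi_i(z_n)\to0 .
\end{equation}
We may assume that $g_n\to u$ on $V_\T$. Since $g_n$ attains its maximum over $P$ on $V_\T$, we may also assume that $g_n(v)=1$ for a fixed index $j$ and a fixed $v\in V_j$.

\smallskip\noindent\emph{Step 1: the limiting activation.}
The convex functions $\phi_n$ satisfy $\min\{t,0\}\le\phi_n(t)\le1$ for $t\le1$. We may therefore assume that they converge locally uniformly on $(-\infty,1)$ to a convex nondecreasing function $\phi$.

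Each $p_i$ is interior to $P$. So there is $\theta\in(0,1)$ such that $p_i\in\theta y+(1-\theta)P$ for all $i$ and all $y\in P$. Taking $y$ to minimize $g_n$ gives
\begin{equation}\label{eq:center}
g_n(p_i)\le1-\theta .
\end{equation}
Let $A_n$ support $z_n$ at $p_j$. Then $A_n(p_j)\ge0$, and $A_n(v)\ge1-o(1)$ by Lemma~\ref{lem:jensen}. For $0<r<1$, we obtain
\[
\phi_n(1-\theta r)\ge z_n\bigl((1-r)v+rp_j\bigr)\ge1-r-o(1).
\]
Thus $\phi$ extends continuously to $t=1$ with $\phi(1)=1$. By Lemma~\ref{lem:leak}(i),
\begin{equation}\label{eq:kink}
\phi'_-(t)\ge\lambda\phi'_+(t)\qquad(t<1).
\end{equation}

\smallskip\noindent\emph{Step 2: the input has small defects.}
Both parts of \eqref{eq:split} are nonnegative, so $J_i(\phi_n,g_n)\to0$. By Lemma~\ref{lem:jensen}, $\phi$ is affine on each $I_i(u)$. The intervals of adjacent indices intersect, so their union is an interval $[t_*,1]$.

We claim that $\phi'_-(t')>0$ for some $t'<t_*$. If $t_*=1$, this holds because $\phi$ is continuous and nonconstant. Otherwise $\phi$ has finitely many affine pieces on $[t_*,1]$, and the last slope is at least $\phi(1)-\phi(0)=1$. Since $\lambda>0$, \eqref{eq:kink} shows that all these slopes, and also $\phi'_-(t_*)$, are positive. The claim follows from the left continuity of $\phi'_-$.

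Consequently there is $c'>0$ such that $\phi_n$ has slope at least $c'$ on $[t',\infty)$ for large $n$. By \eqref{eq:split},
\[
\Phi_i(z_n)\ge c'\min\{\Phi_i(g_n),\ \langle g_n\rangle_i-t'\}.
\]
The left side tends to zero, while $\lim_n\langle g_n\rangle_i\ge t_*>t'$. Hence, for large $n$,
\begin{equation}\label{eq:rough}
\Phi_i(g_n)\le C\Phi_i(z_n)\to0 .
\end{equation}
By Lemmas~\ref{lem:jensen} and~\ref{lem:rigid}, $u=\nu h+A$. Moreover $u$ is nonconstant, since $u(v)=1$ and $\langle u\rangle_j=\lim_ng_n(p_j)\le1-\theta$.

\smallskip\noindent\emph{Step 3: only one slope can be small.}
Apply Lemma~\ref{lem:glue}. The intervals $I_i(u)$ of the nonflat indices already cover $[t_*,1]$, because a flat index shares its single value with an adjacent index. Since $J^{(n)}\to0$, \eqref{eq:glue1} shows that $\phi$ is affine on $[t_*,1]$, with slope $s=\lim_ns_n\ge1$.

Let $\kappa_{i,n}$ be the right derivative of $\phi_n$ at $g_n(p_i)$. If $i$ is nonflat, then $g_n(p_i)$ converges to $\langle u\rangle_i$, an interior point of $I_i(u)$. For a fixed $\eta>0$ and large $n$, we therefore have $[g_n(p_i)-\eta,\,g_n(p_i)]\subset I_i(g_n)$. Comparing with the secant over this interval and using \eqref{eq:glue1} gives
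\begin{equation}\label{eq:slope1}
\kappa_{i,n}\ge s_n-CJ^{(n)}>0\qquad(i\text{ nonflat}).
\end{equation}
Let $i_0$ be the flat index if there is one, and any index otherwise. We claim that, for large $n$,
\begin{equation}\label{eq:slope2}
\kappa_{i_0,n}\ge\mu\bigl(s_n-CJ^{(n)}\bigr).
\end{equation}
Suppose first that $\mu<\lambda$. By \eqref{eq:center}, $g_n(p_{i_0})$ converges to some $t_0\in[t_*,1)$. Then \eqref{eq:kink} gives
\[
\liminf_n\kappa_{i_0,n}\ge\phi'_-(t_0)\ge\lambda s>\mu s,
\]
which implies \eqref{eq:slope2}. If instead $\sigma$ is Lipschitz and $\mu=\lambda$, Lemma~\ref{lem:leak}(ii) gives $\kappa_{i_0,n}\ge\lambda\kappa_{i,n}$ for every $i$. In this case \eqref{eq:slope2} follows from \eqref{eq:slope1}.

\smallskip\noindent\emph{Step 4: the new defects absorb the error terms.}
Let $w'_{i,n}$ be the weights after charging $i_0$, and put $G_n=\sum_iw'_{i,n}\Phi_i(g_n)$. By \eqref{eq:cert} and \eqref{eq:rough}, $G_n$ is bounded. Convexity and \eqref{eq:split} give
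\[
\Phi_i(z_n)\ge J_i(\phi_n,g_n)+\kappa_{i,n}\Phi_i(g_n).
\]
Multiply by $w_{i,n}\ge n$ and sum over $i$. Using \eqref{eq:slope1}, \eqref{eq:slope2}, \eqref{eq:cert}, and \eqref{eq:glue2}, we get
\[
nJ^{(n)}+\bigl(s_n-CJ^{(n)}\bigr)G_n<N_\T(z_n)\le s_nN_\T(g_n)+CJ^{(n)} .
\]
Since $G_n$ is bounded, it follows that
\[
s_n\bigl(G_n-N_\T(g_n)\bigr)<(C'-n)J^{(n)}\le0
\]
for large $n$. As $s_n>0$, the charged weights certify $g_n$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Enlarge $W$ so that $W\ge\max\{1,C_0,2C_1\}$. Two operations are available for a certificate of $F\in\A_L$ whose weights are all at least $W$.

\emph{Removing a layer.} The functional $N_\T-\sum_iw_i\Phi_i$ is linear and positive at $F$. By Lemma~\ref{lem:ridge}, it is nonpositive on $\A_0$. Hence $L\ge1$, and the functional is positive at $\sigma\circ g$ for some $g\in\A_{L-1}$. By Proposition~\ref{prop:layer}, one charge gives a certificate for $g$.

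\emph{Shrinking the web.} If $\T'\subset\T$ is a web, Lemma~\ref{lem:rigid} gives
\[
N_{\T'}(F)>\sum_{i\in S(\T)}(w_i-C_1)\Phi_i(F)\ge\sum_{i\in S(\T')}\frac{w_i}2\Phi_i(F).
\]
So $\T'$ with the halved weights is again a certificate for $F$.

Now let $\T$ have rank $\gamma=\gamma(h)$, and set
\[
k=\lfloor L/\gamma\rfloor+1,\qquad w=2^\gamma W\mu^{-k}.
\]
Suppose that $\T$, with all weights equal to $w$, certifies some $F\in\A_L$. Remove layers until some index of the current web has been charged $k$ times in total, and call that index exhausted. If fewer than $\gamma$ indices are exhausted, shrink to a web that avoids this index and has rank at least the current rank minus one, and continue. The definition of rank provides such a web, because the rank is at least $\gamma-j$ after $j$ shrinkings.

Throughout this process every weight is at least $2^{-\gamma}\mu^kw=W$, so both operations remain available. When the process ends, at least $\gamma k>L$ layers have been removed, which is impossible. Therefore
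\begin{equation}\label{eq:main}
N_\T(F)\le2^\gamma W\mu^{-k}\sum_{i\in S(\T)}\Phi_i(F)\qquad\text{for all }F\in\A_L .
\end{equation}

Let $e$ be the maximum of $|F-h|$ over $V_\T$ and the points $p_i$. Then $N_\T(F)\ge1-Ce$ and $\Phi_i(F)\le2e$. By \eqref{eq:main},
\[
e\ge c\mu^k\ge c\mu\cdot\mu^{L/\gamma}.
\]
This proves the $L^\infty$ bound.

For the Sobolev bound, recall that the absolute value of a convex function at the center of a ball is at most a constant times its $L^1$ norm on the ball \cite[Section 6.3]{eg}. The function $F-h$ is convex on a fixed ball around each $p_i$. It is also convex on a fixed $(d-1)$-dimensional ball in $H_{ij}$ around each point of $V_{ij}$, and the trace inequality bounds its $L^1$ norm there by $C\|F-h\|_{W^{1,1}(K)}$. Hence $e\le C\|F-h\|_{W^{1,1}(K)}$.
\end{proof}

\subsection{Exact rate and converse to the transfer principle}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
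By Lemma~\ref{lem:examples}, $\gamma(h)=m-2$. If $\lambda<1$, Proposition~\ref{prop:upper} gives
\[
E_L^X(\sigma,h)\le C\lambda^{\lfloor(L-1)/(m-2)\rfloor}\qquad(L\ge m-1).
\]
For all $\lambda$ and $L$ we also have $E_L^X\le\|h\|_X$. Thus $\limsup_L(E_L^X)^{1/L}\le\lambda^{1/(m-2)}$. If $\lambda>0$, Theorem~\ref{thm:lower} with $\mu\uparrow\lambda$ gives the matching lower limit. For Lipschitz $\sigma$ we may take $\mu=\lambda$, which gives the two-sided estimate and the formula for the depth. The number of neurons is at least the depth, and equals it at width one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Lemma~\ref{lem:closure} shows that (i) implies (ii). The function $\max\{0,x_1,x_2\}$ is a ReLU-ICNN of depth two, so (ii) implies (iii). This function has rank one, so Theorem~\ref{thm:lower} excludes (iii) when $\lambda>0$. The last assertion is Lemma~\ref{lem:leak}(iii).
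\end{proof}

\begin{remark}\label{rem:gaps}
Let $0<\lambda<1$, and measure depth in units of $\log(1/\varepsilon)/\log(1/\lambda)$ as $\varepsilon\to0$. For a neighborly target in $W^{1,p}$ with $1<p<\infty$, our bounds place the optimal depth between $m-2$ and $p(m-2)$ units. In the plane, the tangent-plane envelopes of Lemma~\ref{lem:examples}(iii) need at least $(\sqrt m-1)/2$ units in $L^\infty$ and in every $W^{1,p}$.
\end{remark}

\section{Approximation of convex-related function classes}
\label{sec:classes}

Applying the construction of Proposition~\ref{prop:upper} to a tangent-plane envelope of a smooth target would lose a logarithmic factor. We avoid this loss by sweeping from coarse nets to fine ones, so that each scale needs to reduce the error only by a constant factor.

\subsection{Convex and semiconvex functions}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(i) and (ii)]
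Let $K'$ be the closed $\delta/2$-neighborhood of $K$. Put $R=\operatorname{diam}K'$ and $\tau_j=2^{-j}R$. Let $\mathcal L_j$ consist of the tangent planes of $g$ at a $\tau_j$-net of $K'$ with at most $(3\cdot2^j)^d$ points. By convexity and smoothness,
\[
0\le g-\max\mathcal L_j\le\tfrac M2\tau_j^2\qquad\text{on }K'.
\]
Let $F_0=0$, and obtain $F_j$ from $F_{j-1}$ by a $k$-sweep over $\mathcal L_j$. We have $0\le g-F_0\le M\tau_0^2$ on $K'$. By Lemma~\ref{lem:sweep} and induction,
\[
0\le g-F_j\le\tfrac M2\tau_j^2+\tfrac18M\tau_{j-1}^2=M\tau_j^2\qquad\text{on }K'.
\]
Let $J$ be the least index with $\tau:=\tau_J\le\min\{1,\delta/2,\varepsilon/(7M)\}$. The network $F_J$ has width one and at most $2k3^d2^{Jd}\le Ck(M/\varepsilon)^d$ neurons. By Lemma~\ref{lem:closure}, some $\sigma$-ICNN $F$ of the same size satisfies $|F-g|\le2M\tau^2$ on $K'$.

Let $x\in K$, let $\xi$ be a subgradient of $F$ at $x$, and let $e$ be a unit vector. Then
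\[
\tau\,\xi^\top e\le F(x+\tau e)-F(x)\le\tau\,\nabla g(x)^\top e+\tfrac92M\tau^2 .
\]
Thus $\|\xi-\nabla g(x)\|\le\frac92M\tau$, and $\|F-g\|_{W^{1,\infty}(K)}\le7M\tau\le\varepsilon$. This proves (i). Subtracting $\frac\rho2\|x\|^2$ from both functions proves (ii).
\end{proof}

\subsection{Quasiconvex and convex transformable functions}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(iii) and (iv)]
Let $\phi_n\to r_\lambda$ be rescalings of $\sigma$. The convex functions $\chi_n(t)=(\phi_n(t)-\lambda t)/(1-\lambda)$ converge locally uniformly to $\relu$. Given a monotone ReLU network
\[
\psi(t)=\beta+\sum_jc_j[\relu(t-t_{j-1})-\relu(t-t_j)],
\]
define $\psi_n$ by replacing $\relu$ with $\chi_n$. In each bracket the linear terms reduce to a constant. So $\psi_n$ is a monotone $\sigma$-network with the same number of units, and $\psi_n\to\psi$ locally uniformly.

The proof of \cite[Theorem 8.5]{pk} approximates a Lipschitz quasiconvex function uniformly within $\varepsilon/2$ by a finite maximum of monotone ReLU networks of linear forms, with $O(\varepsilon^{-(d+1)})$ parameters in total. Making the above replacement in every branch proves (iv).

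For (iii), take $F$ from (i), and let $I$ be a bounded interval, independent of $\varepsilon$, containing $F(K)$. Let $\psi$ interpolate $\varphi$ at knots of spacing $\varepsilon$ that cover the $2$-neighborhood of $I$. This uses $O(\varepsilon^{-1})$ knots. By convexity, $\chi_n'$ converges uniformly on compact sets avoiding $0$, and $-o(1)\le\chi_n'\le1+o(1)$ on bounded sets. If $t_j$ is the knot nearest to $t\in I$, then, uniformly for almost every $t$,
\[
\psi_n'(t)=c_j+(c_{j+1}-c_j)\chi_n'(t-t_j)+o(1).
\]
Both $c_j$ and $c_{j+1}$ are within $3\varepsilon/2$ of $\varphi'(t)$. Hence $\|\psi_n-\varphi\|_{W^{1,\infty}(I)}\le3\varepsilon$ for large $n$. Write
\[
\psi_n\circ F-\varphi\circ g=(\psi_n-\varphi)\circ F+(\varphi\circ F-\varphi\circ g).
\]
The gradients of $F$ and $g$ are bounded on $K$ independently of $\varepsilon$, and $\varphi'$ is bounded and Lipschitz. Both terms are therefore $O(\varepsilon)$ in $W^{1,\infty}(K)$. The network has $O(\varepsilon^{-d}+\varepsilon^{-1})$ parameters, and reducing $\varepsilon$ by a constant factor proves (iii).
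\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The leak of an activation determines the exponential rate at which an ICNN can reproduce a neighborly max-affine function. Zero leak is exactly the condition for transfer at bounded depth in dimension at least two. For $0<\lambda<1$, each piece after the first two costs $(1+o(1))\log(1/\varepsilon)/\log(1/\lambda)$ layers, whatever the width. Thus the transfer principle of \cite{pk} extends to no further Lipschitz $C^1$ activation, although the approximation rates derived from it extend to all activations with $\lambda<1$.

Three points are not settled here. Remark~\ref{rem:gaps} leaves a factor $p$ in the leading constant for $W^{1,p}$ with $p>1$. In the plane, the worst-case dependence on the number of pieces lies between $\sqrt m$ and $m$. For $\lambda=1$, Theorem~\ref{thm:exact} rules out geometric convergence but gives no finer information.

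\end{document}
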